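# The Cost of a Masked Loss in Time-Sensitive Networks with Packet Elimination and Interleaved Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packet replication and elimination mask the losses of a path, but they reorder packets. An interleaved regulator placed after the elimination can then have unbounded delay. The known proof of this fact lets each path drop half of the packets. We ask what a single masked loss costs.

We consider leaky-bucket flows replicated over paths that are FIFO for the aggregate. We bound the delay penalty by the backlog of a fictitious queue that only the rescued packets enter, and that is drained by the margin of the shaping rates over the source rates. For flows with a common burst-to-rate ratio and no minimum packet length, we obtain two exact results. The first is the worst-case delay, without margin, after $k$ masked losses on a fast and a slow path. The second is the set of rate and burst margins that keep the delay bounded, for any loss rate, any number of flows and any number of paths with a common delay range. With $q$ flows, unchanged bursts and a small loss ratio $p$, the critical relative rate margin is $qp$. Under independent losses, any larger margin gives exponential delay tails.

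Finally, we study regulators that discard packets after a maximum residence time. In a periodic example with rare independent losses and no margin, the regulator cancels almost all the benefit of the redundancy. In the worst case, finitely many masked losses cause infinitely many discards.

## 1 Introduction

Time-sensitive networks must offer both bounded latency and very low loss. For the first goal, IEEE TSN provides *asynchronous traffic shaping* (ATS) [11], which implements the interleaved regulator (IR) [2]–[4]. An IR reshapes many flows in one first-in, first-out (FIFO) queue. For the second goal, packets are replicated over several paths, and a packet-elimination function (PEF) keeps the first copy of each.

Thomas, Mifdaoui and Le Boudec [1] discovered that the two mechanisms conflict. After a PEF, a per-flow regulator has a bounded delay penalty, whereas an IR can have unbounded delay. Restoring the order of the whole aggregate solves the problem, but requires an additional function.

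In their unstable trajectory, each path drops every second packet. At the other extreme, if FIFO paths lose nothing, the elimination preserves the order and the IR is harmless. Real networks lie between these extremes, and much closer to the second. This leads to the question of this paper: *when the redundancy masks a loss, what does the regulator charge for it, in delay, in bandwidth and in discarded packets?*

We answer it for $q$ leaky-bucket flows that share $N$ FIFO paths, whose delays lie in a range of width $J$. Specifically:

- We show that a masked loss of a packet of length $\ell$, in a flow of rate $r$, contributes at most $\min(\ell/r,J)$ to the residence-time bound of the IR (Theorem 1). For a fast and a slow path and homogeneous flows, this gives the exact worst case without margin (Theorem 2).
- We determine exactly which shaping parameters keep the delay bounded, when the flows have a common burst-to-rate ratio $\tau$ and the paths have a common delay range (Theorem 3). If the bursts are unchanged and each flow has loss ratio $p$, the rates must be multiplied by
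$$1+\min\Big\{qp,\ \frac{(q-1)J}{J+\tau},\ q\Big(1-\frac1N\Big)\Big\}.$$
- Under independent losses, we prove an exponential tail bound for any margin above $qp$. We give a periodic system with constant path delays that is almost surely unstable for margins below $(q-1)p(1-p)^{9q}$ (Theorem 4).
- We show that a maximum residence time can make the redundancy harmful (Theorem 5). With at least three homogeneous flows and some jitter on the fast path, the worst-case amount discarded per masked loss is of order $q/\varepsilon$ for a small margin $\varepsilon$. It is infinite for $\varepsilon=0$.

The lower bounds in Theorems 2, 3 and 5 assume no minimum packet length, as does the tightness result of [1, Prop. 1].

Section 2 illustrates the issue, Section 3 discusses related work and Section 4 gives the model. Sections 5, 6 and 7 treat delay, bandwidth and discards. The proofs are in the appendices.

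## 2 Illustration of the Effect of a Masked Loss

We borrow the toy example of [1]. A fast path has delays in $[0,1]$ time units (t.u.) and a slow path has delays in $[6,7]$. Here we fix the delays at 0 and 7.

Two flows emit packets $f_i$ and $g_i$, in this order, at each integer time $i$. The IR spaces the packets of each flow by at least 1 t.u. The fast path loses $g_0,f_{10},g_{20},f_{30},\dots$, and the slow path delivers all of them.

- Packet $g_0$ arrives just behind $g_7$ and leaves at time 8. From then on, $g$ waits 1 t.u.
- Packet $f_{10}$ arrives just behind $g_{17}$ and leaves at time 18. From then on, both flows wait 1 t.u.
- The loss of $g_{20}$ leaves a hole in $g$. A per-flow regulator would use it to catch up, but the IR cannot, because $g_{21}$ is queued behind $f_{21}$. When $g_{20}$ arrives, the wait of $g$ grows to 2 t.u.

Every two losses thus add 1 t.u., however far apart they are. A shaping rate slightly above the source rate would let the IR recover between losses. We shall determine how much is needed.

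## 3 Related Work

The IR was introduced by Specht and Samii [3]. Le Boudec [2] gave its max-plus description and proved that it does not increase the worst-case delay of a preceding FIFO system. Boyer [4] proved the equivalence of this model with the standard.

The negative results concern nonideal clocks [5], packet elimination [1, Thm. 4] and general non-FIFO systems [6]. In all of them, the flows take turns at blocking the head of the queue. Our lower bounds reuse this idea. Thomas and Le Boudec [6] also give a service curve for the IR, and show that no service curve can explain shaping-for-free. The amount of reordering and the cost of resequencing are studied in [9].

On the positive side, Jiang [7, Thm. 2] bounds the delay of an interleaved length-rate-quotient shaper for any input order, provided that the ratios of source rates to shaping rates sum to at most one. With a common factor, this means multiplying the rates by $q$.

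Closest to our question, Lübeck *et al.* [8] simulate ATS after elimination. They propose to double the rate, the burst or both, and leave the minimum increase undetermined. They also observe that a maximum residence time replaces unbounded delay by frame loss.

To our knowledge, no earlier work bounds the delay, the required margin or the discards of an IR in terms of the losses on the redundant paths.

## 4 System Model

We use the configuration of [1, §6.2], with FIFO paths and ideal clocks. We write $|x|^+=\max(x,0)$.

### 4.1 Flow and Path Model

**Flows.** The data units of $q$ flows are numbered $1,2,\dots$ in the order in which they are emitted at the replication point. Unit $n$ is emitted at time $s_n$, and finitely many units are emitted in any bounded interval.

Flow $f$ has a leaky-bucket arrival curve with rate $r_f>0$ and burst $b_f>0$. We measure data in time. The *size* $y_n$ of a unit of $f$ is its length divided by $r_f$, and $\tau_f=b_f/r_f$. With $y(S)=\sum_{n\in S}y_n$, the arrival constraint reads
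$$y(S)\le\tau_f+t\tag{1}$$
for every set $S$ of units of $f$ emitted in a closed interval of length $t$. The flows are *homogeneous* if all $\tau_f$ equal some $\tau$. Their rates may differ.

**Paths.** Each unit is copied onto $N$ paths. Path $P_i$ may lose copies. It delivers the others in the order of their numbers, with delays in $[d_i,D_i]$. We set
$$d=\min_i d_i,\quad D=\max_i D_i,\quad D^-=\min_i D_i,\quad J=D-d,\quad V=D^--d,$$
and assume $J>0$. We speak of *a fast and a slow path* if $N=2$, $d_1\le d_2$ and $D_1\le D_2$. In that case $V$ is the jitter of $P_1$.

**Elimination.** The PEFs forward the first copy of each unit without delay. Simultaneous arrivals are ordered in any way that respects the order on each path. A received unit $n$ enters the IR at time $a_n$, and $m\prec n$ means that $m$ enters before $n$. As in the constructions of [1], no line rate is imposed.

A unit is *intact* if no path loses it. It is *rescued* if some paths, but not all, lose it; this event is a *masked loss*. Unit $n$ is *overtaken* if $m\prec n$ for some $m>n$.

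An intact unit satisfies $a_n\le s_n+D^-$. It is never overtaken, because any path that delivers a later unit has delivered it first.

**Loss envelope.** The *cost* of a rescued unit is $\min(y_n,J)$. A trajectory has *loss envelope* $(\kappa,\nu)$ if the rescued units emitted in any interval of length $t$ have total cost at most $\kappa+\nu t$. The value $\nu=\infty$ means no constraint.

We say that flow $f$ has *loss ratio* $p$ if its rescued data is leaky-bucket constrained with rate $pr_f$. If all flows have loss ratio $p$, we can take $\nu=qp$.

### 4.2 Regulator Model

The IR shapes flow $f$ with rate $\mu r_f$ and burst $b_f+\xi r_f$. Here $\mu=1+\varepsilon$, and $\varepsilon\ge0$ and $\xi\ge0$ are the *rate margin* and the *burst margin*.

A *block* of flow $f$ consists of all units of $f$ from one unit of $f$ to another, inclusive, in the order $\prec$. It may be a single unit. Its *weight* is
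$$w(S)=\big(y(S)-\tau_f-\xi\big)/\mu .$$
By [2, §V and Eq. (30)], the release time of unit $n$ is
$$E_n=\max\Big\{a_n,\ E_{n'},\ \max_S\big(E_{\mathrm{first}(S)}+w(S)\big)\Big\}.\tag{2}$$
Here $n'$ is the predecessor of $n$ for $\prec$, and $S$ ranges over the blocks of at least two units that end at $n$. Undefined terms are omitted. The *delay* of $n$ is $E_n-s_n$, and its *residence time* is $E_n-a_n$.

ATS also has a *maximum residence time* $T\le\infty$ [11], [8, §II-A]. The value $E_n$ is computed by (2) from $n$ and the previously accepted units. If $E_n-a_n>T$, unit $n$ is *discarded* and leaves the state unchanged. Otherwise it is accepted.

## 5 Delay Bounds in Terms of the Masked Losses

### 5.1 A Queue That Only Rescued Units Enter

Let $\Delta\in[d,D]$. Let $\mathcal R$ be a set of received units that contains every overtaken unit and every unit with $a_n>s_n+\Delta$. **Unless stated otherwise, $\Delta=D^-$ and $\mathcal R$ is the set of rescued units.** This choice is valid by Section 4.1.

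Put $c_n=\min(y_n,J)$ for $n\in\mathcal R$, and $c_n=0$ otherwise. Let $C[m,n]=\sum_{m\preceq u\preceq n}c_u$, and define
$$G_n=\max\Big(a_n-\Delta,\ \max_{m\preceq n}s_m\Big),\qquad W_n=\frac1\mu\max_{m\preceq n}\big\{C[m,n]-\varepsilon(G_n-G_m)\big\}.$$
The quantity $G_n$ is a source clock, as seen from the IR. The quantity $\mu W_n$ is the backlog of a queue that receives work $c_n$ at time $G_n$ and is drained at rate $\varepsilon$.

**Theorem 1 (Delay penalty of an IR placed after the PEFs).** For any flows, any $\varepsilon,\xi,T$ and every received unit $n$,
$$E_n\le G_n+\Delta+W_n.\tag{3}$$
Consequently:

1/ The residence time of $n$ is at most $\Delta-d+W_n$.

2/ Its delay is at most $\Delta+J+W_n$. If $n\notin\mathcal R$, it is at most $\Delta+W_n$.

The proof, in Appendix B.1, writes $E_n$ as the weight of a chain of blocks. The units of a block that are in order are paid for by the progress of $G$, and only the others are charged. Without masked losses, $W_n=0$ and we recover shaping-for-free.

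**Corollary 1 (Sporadic losses and outages).**

1/ With loss envelope $(\kappa,\nu)$ and $\varepsilon\ge\nu$, we have $W_n\le(\kappa+\nu J)/\mu$ for all $n$.

2/ Call *outage* a maximal run of consecutively numbered units lost by one path. With at most $k$ outages, of any durations, all delays are at most $D+J+k\sum_f(\tau_f+J)/\mu$.

The proof is in Appendix B.2.

### 5.2 The Exact Cost of $k$ Masked Losses

**Theorem 2 (Worst case without margin).** Consider a fast and a slow path, with $\varepsilon=\xi=0$ and $T=\infty$. Consider $q\ge2$ homogeneous flows whose units can have any size in $(0,\lambda]$, where $\lambda\le\tau$. Let $c=\min(\lambda,J)$ and $k\ge1$. Over all trajectories with at most $k$ rescued units:

1/ The worst-case delay is exactly $D_1+J+kc$.

2/ The worst-case residence time is exactly $V+kc$.

The trajectory that attains both values is in Appendix B.3. Its slow path loses nothing, and its losses can be arbitrarily far apart.

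**Application to the Toy Example.** Here $D_1=V=\tau=c=1$ and $J=7$. The worst-case delay after $k\ge1$ masked losses is $8+k$ t.u., for any number $q\ge2$ of flows. With per-flow regulators, the delay never exceeds 14 t.u. [1, Thm. 3].

## 6 Analysis of the Margins Required for Stability

### 6.1 Worst-Case Losses

For homogeneous flows, define
$$\varepsilon^*=\max_{z\ge0}\Big[\min\big\{\nu,\ zJ,\ q-1-z\tau,\ (N-1)(1+z\tau)\big\}-z\xi\Big].\tag{4}$$
The bracket is continuous, vanishes at $z=0$ and tends to $-\infty$. The maximum therefore exists and is nonnegative.

**Theorem 3 (Exact stability region).** Consider $q$ homogeneous flows, $N$ paths, $\nu\in[0,\infty]$ and $T=\infty$.

1/ If $\varepsilon\ge\varepsilon^*$, every trajectory with loss envelope $(\kappa,\nu)$ has delays at most $D^-+J+B/\mu$, where
$$B=\max\{\kappa+\nu J,\ q(\tau+J),\ NJ\}.$$
The first term of $B$ is omitted if $\nu=\infty$.

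2/ Assume that every path has delay range $[d,D]$ and that there is no minimum packet length. If $\varepsilon<\varepsilon^*$, then for some $\kappa$ there is a trajectory with loss envelope $(\kappa,\nu)$ and unbounded delay. In it, each path has a constant delay, every unit is received, and each flow has loss ratio at most $\nu/q$.

3/ For $\xi=0$,
$$\varepsilon^*=\min\Big\{\nu,\ \frac{(q-1)J}{J+\tau},\ q\Big(1-\frac1N\Big)\Big\}.\tag{5}$$

The proof is in Appendix B.4. In (4), $z$ is the frequency at which one flow hands over the head of the queue to another. The four terms are the limits set by the losses, the delay range, the sources and the FIFO property of the paths.

**Remark 1.** For small $\nu$, a common delay range is not needed. Take any fast and slow path, with $q\ge2$, $\xi=0$ and $\nu\le J/(J+\tau)$. Then the critical margin is exactly $\nu$ (Appendix B.4).

**Remark 2.** Theorem 3 lets us assess the doubling proposed in [8], for $N=2$ and $\nu=\infty$. If the burst is doubled ($\xi=\tau$), the last term of (4) gives $\varepsilon^*\le1$. Doubling both parameters therefore suffices for homogeneous flows. In the setting of Item 2/, Equation (5) shows that doubling only the rate suffices if and only if $(q-2)J\le\tau$.

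### 6.2 Independent Losses

One might hope that the margin $qp$ is needed only against carefully placed losses. The next result shows that this is not so when $q$ is large and $qp$ is small.

**Theorem 4 (Independent losses).** Let $0<p<1$.

1/ Fix any emission sequence that satisfies (1). Assume that the events "unit $n$ is lost by at least one path" are independent, with probabilities at most $p$. The path delays may depend on the losses. Let $c\ge\min(y_n,J)$ for all $n$, and let $\bar\tau=\frac1q\sum_f\tau_f$. If $\varepsilon>qp$, then for every $n$, every $T$ and every $\omega\ge0$,
$$\Pr\Big(n\text{ is received and }E_n-a_n>V+\frac{\varepsilon(\bar\tau+2J)+\omega c}{\mu}\Big)\le\Big(\frac{qp}{\varepsilon}\Big)^{\omega}.$$

2/ Let $\xi=0$. Let each of $q\ge2$ homogeneous flows emit a unit of size $\tau$ at each time $i\tau$, $i\ge1$, in the order $1,\dots,q$ for odd $i$ and in the reverse order for even $i$. There are two paths:

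- $P_1$ has constant delay $d$, loses units independently with probability $p$, and wins ties.
- $P_2$ has constant delay $D\ge d+2\tau$ and loses nothing.

Put $\varphi=(q-1)p(1-p)^{9q}$ and assume $\varepsilon<\varphi$. If $T=\infty$, the delay is almost surely unbounded. If $T<\infty$, the lower limit of the fraction of discarded units is almost surely at least $(\varphi-\varepsilon)/q$.

Item 1/ applies Kingman's martingale argument [10] to the queue of Theorem 1. Item 2/ shows that isolated losses lengthen a chain of blocks. See Appendix B.5.

For $\varepsilon=0$, the discarded fraction in Item 2/ is at least $(1-1/q)(1-9qp)\,p$, however large the finite value $T$ is. Path $P_1$ alone would lose a fraction $p$. The perfect second path thus brings almost no benefit.

**Application to the Toy Example.** Take $q=100$ and $\xi=0$. If we know only that both paths have delays in $[0,7]$, Equation (5) requires the rates to be multiplied by 51.

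Now assume independent losses with $p=10^{-6}$. Without margin, the periodic system of Item 2/ discards a fraction of at least $0.98\times10^{-6}$. With a margin of 1% and $T=7.1$ t.u., Item 1/ with $\omega=6$ bounds the discard probability of every unit by $10^{-12}$.

## 7 Effect of the Maximum Residence Time on Reliability

We assume $V\le T<\infty$. By Theorem 1, the IR then discards nothing unless a loss is masked. We now ask how much it can discard per masked loss.

**Theorem 5 (Loss amplification).**

1/ Let $\varepsilon>0$, and let $c$ bound the cost of a rescued unit. Consider any initial segment of the input of the IR that contains $k$ rescued units. Its discarded intact units have total size at most $kq(\bar\tau+c/\varepsilon)$.

For the next items, consider a fast and a slow path with $V>0$, and $\xi=0$. Consider $q\ge3$ homogeneous flows whose units can have any size in $(0,\tau]$.

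2/ Let $\varepsilon=0$ and $k_0=\lfloor(T-V)/\min(\tau,J)\rfloor$. With at most $k_0$ rescued units, nothing is discarded. There is a trajectory in which $P_1$ loses $k_0+1$ units, $P_2$ loses none, and the IR eventually discards every second unit of $q-2$ periodic flows, forever.

3/ Let $x=\min(V,\tau)/3$ and $0<\varepsilon\le x/(J+3\tau)$. There is a trajectory in which $P_2$ loses nothing and, in the long run, the discarded intact units have total size at least $(q-2)x/(2\varepsilon)$ per rescued unit.

The proof is in Appendix B.6. Two flows keep the IR at its residence limit. It then has no room to absorb the ordinary jitter of the other flows, and it discards their early units.

For fixed $\tau$, $V$ and $J$, Items 1/ and 3/ show that the worst-case amplification is $\Theta(q/\varepsilon)$ for small $\varepsilon$. We do not determine the constant.

In the trajectories of Items 2/ and 3/, *removing* $P_2$ removes all discards, by Theorem 1 with $N=1$. In Item 2/, adding a lossless redundant path therefore turns finitely many end-to-end losses into infinitely many.

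## 8 Conclusion

When the redundant paths are FIFO for the aggregate, the conflict between packet elimination and interleaved regulators is governed by the masked losses. Each one adds a bounded amount of work to a queue that the rate margin drains.

Without margin, this work can accumulate forever, and a maximum residence time can turn it into more losses than the redundancy prevents. With a margin above $qp$ and a suitable residence time, the IR offers guarantees without any ordering function. They are deterministic under a loss envelope and probabilistic under independent losses. Downstream nodes then see the shaping rates $\mu r_f$.

Theorem 1, Corollary 1 and the first items of Theorems 4 and 5 hold for arbitrary leaky-bucket flows. The exact stability region for unequal burst-to-rate ratios is left open.

## Appendix A: Chains and Batches

A *chain from $m$ to $n$*, for $m\preceq n$, is a possibly empty sequence of blocks $S_1,\dots,S_K$ with two properties. All their units lie between $m$ and $n$ inclusive, and every unit of a block strictly precedes every unit of the next. The weight of the chain is $\sum_l w(S_l)$.

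The first lemma is the usual longest-path expansion of a max-plus recursion. When $T<\infty$, it applies to the sequence formed by $n$ and the units accepted before it.

**Lemma 1.** $E_n$ is the maximum of $a_m+\sum_l w(S_l)$ over all $m\preceq n$ and all chains from $m$ to $n$.

*Proof.* By (2), $E$ is nondecreasing along $\prec$ and $E_m\ge a_m$. Also, $E$ increases by at least $w(S)$ from the first to the last unit of a block $S$. For a single unit, this holds because $w(S)\le0$ by (1). Hence $E_n$ is at least the maximum.

For the converse, we use induction along $\prec$. If $E_n=a_n$, take the empty chain from $n$ to $n$. If $E_n=E_{n'}$, take the chain of $n'$.

Otherwise, $E_n=E_u+w(S)$ for a block $S$ of some flow $f$, from $u$ to $n$. Take an optimal chain for $u$. If it does not contain $u$, append $S$. If it does, its last block $S'$ belongs to $f$ and ends at $u$. Replace $S'$ by $S'\cup S$, whose weight is
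$$w(S')+w(S)+(\tau_f+\xi-y_u)/\mu\ \ge\ w(S')+w(S).\qquad\blacksquare$$

A *batch* of flow $f$, with start $\alpha$ and size $\beta>0$, is a sequence of units of sizes at most $\tau_f$ that sum to $\beta$. The unit that brings the cumulative size to $\sigma$ is emitted at $\alpha+|\sigma-\tau_f|^+$. The batch is thus emitted within $[\alpha,\alpha+|\beta-\tau_f|^+]$. We say that it *reserves* $[\alpha,\alpha+\beta)$.

**Lemma 2.** A flow made of batches with disjoint reservations satisfies (1).

*Proof.* To a unit of size $y$ and cumulative size $\sigma$, assign the interval $[\alpha+\sigma-y,\alpha+\sigma)$. These intervals are disjoint. If the unit is emitted at $s$, its interval lies in $[s,s+\tau_f)$. The intervals of the units emitted in $[s,s+t]$ therefore fit in $[s,s+t+\tau_f)$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

The sequence $G$ is nondecreasing along $\prec$. We have $s_m\le a_m-d\le a_n-d$ for $m\preceq n$, and $\Delta\ge d$. Hence
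$$s_n\le G_n\le a_n-d\le s_n+J,\qquad a_n\le G_n+\Delta.\tag{6}$$
Moreover, $G_n=s_n$ for $n\notin\mathcal R$. By (6),
$$m\preceq u\preceq n\quad\Longrightarrow\quad s_u\in[G_m-J,\ G_n].\tag{7}$$

Let $S$ be any set of units of a flow $f$, with first unit $u$ and last unit $v$ for $\prec$. We claim that
$$y(S)-\tau_f\le G_v-G_u+\min\Big(J,\ \sum_{l\in S}c_l\Big).\tag{8}$$
The bound with $J$ follows from (7) and (1). This proves (8) if some unit of $S$ has $c_l=J$. Otherwise $c_l=y_l$ on $S\cap\mathcal R$. The units of $S\setminus\mathcal R$ are emitted in $[G_u,G_v]$, so their total size is at most $\tau_f+G_v-G_u$. This gives the other bound.

Now sum (8) over a chain from $m$ to $n$. The blocks are disjoint and ordered, so the weight of the chain is at most $(G_n-G_m+C[m,n])/\mu$. By Lemma 1 and (6), there is an $m\preceq n$ such that
$$E_n\le G_m+\Delta+\frac{G_n-G_m+C[m,n]}{\mu}=G_n+\Delta+\frac{C[m,n]-\varepsilon(G_n-G_m)}{\mu}.$$
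This proves (3). Discards do not affect the argument, because (8) holds for arbitrary sets of units of a flow. Items 1/ and 2/ follow from (6) and from $G_n=s_n$ outside $\mathcal R$. ∎

### B.2 Proof of Corollary 1

*Item 1/.* By (7),
$$C[m,n]\le\kappa+\nu(G_n-G_m+J).\tag{9}$$
Substitute this in the definition of $W_n$.

*Item 2/.* Take $\Delta=D$, and let $\mathcal R$ be the set of overtaken units. Suppose that $m>n$ overtakes $n$, and that the first copy of $m$ comes through $P_i$. Then $P_i$ has lost $n$.

Let $n^*$ be the first unit after the outage of $P_i$ that contains $n$. We have $n<n^*\le m$, so $s_n\le s_{n^*}\le s_m\le s_n+J$. The units attributed to this outage are therefore emitted in $[s_{n^*}-J,s_{n^*}]$. By (1), their total size is at most $\sum_f(\tau_f+J)$. Apply Theorem 1. ∎

### B.3 Proof of Theorem 2

The upper bounds follow from Theorem 1, because $W_n\le kc$. For the lower bounds we define a trajectory that we reuse in Appendix B.6.

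**The relay trajectory.** Assume $\xi=0$. The parameters are:

- delays $\delta$ and $\Delta$ with $d_1\le\delta\le\Delta\le D_1$;
- a slot length $t\ge J+\tau$;
- sizes $x_h\in[0,\min(\tau,D_2-\delta)]$ for $h\ge0$, with $x_0=0$ if $\Delta>\delta$.

Flows 1 and 2, the *carriers*, own the even and the odd slots respectively. The owner of slot $h$ emits a batch with start $ht$ and size $t+\tau$. If $x_h>0$, it also emits a unit $e_h$ of size $x_h$ at time $ht-(D_2-\delta)$, which we regard as a batch of one unit. Simultaneous emissions are numbered in the order of their slots.

The reservations of slot $h$ are disjoint. They lie in $[ht-J,(h+1)t+\tau)$, whose length is at most $2t$. By Lemma 2, both carriers satisfy (1).

Path $P_2$ has constant delay $D_2$ and loses nothing. Path $P_1$ loses exactly the units $e_h$, delivers a unit emitted at $s\ge0$ at time $\max(s+\delta,\Delta)$, and wins ties. Both paths are FIFO and respect their delay ranges.

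The first arrival is at time $\Delta$. The batch of slot $h$ arrives within $[ht+\delta,(h+1)t+\delta]$. Unit $e_h$ arrives at $ht+\delta$, behind the units that $P_1$ delivers at that instant. Hence the slots form successive blocks, and slot $h$ has weight $(t+x_h)/\mu$.

**Choice of the parameters.** Take $\delta=d_1$, $\Delta=D_1$, $x_0=0$ and $x_1=\dots=x_k=c$. Cut the batches into units of size at most $\lambda$. Stop after slot $k$, and reduce the batch of that slot to size $\tau$.

This last batch is emitted entirely at $kt$, so the block of slot $k$ has weight $c$ and ends with $e_k$. By Lemma 1,
$$E_{e_k}\ge D_1+t+(k-1)(t+c)+c=D_1+kt+kc.$$
Unit $e_k$ is emitted at $kt-J$ and arrives at $kt+d_1$. Both bounds are therefore attained. ∎

### B.4 Proof of Theorem 3 and Remark 1

*Item 1/.* Consider a chain of $K$ blocks from $m$ to $n$, with total size $U$. Put $\Lambda=G_n-G_m$ and $Z=U-K\tau-\Lambda$. The weight of the chain is $(\Lambda+Z-K\xi)/\mu$. We bound $Z$ in four ways.

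(a) If $\nu<\infty$, then (8) and (9) give $Z\le\nu\Lambda+\kappa+\nu J$.

(b) By (8), $Z\le KJ$.

(c) By (7) and (1), $U\le q(\tau+\Lambda+J)$. Hence $Z\le(q-1)\Lambda-K\tau+q(\tau+J)$.

(d) Split each block according to the path that delivered the first copy. The units delivered by one path are in emission order. The emission times of its at most $K$ pieces therefore span intervals with disjoint interiors, inside $[G_m-J,G_n]$. By (1), these pieces have total size at most $K\tau+\Lambda+J$. Summing over the paths gives $Z\le(N-1)(\Lambda+K\tau)+NJ$.

Together, and omitting the first term if $\nu=\infty$,
$$Z-K\xi\le B+\min\big\{\nu\Lambda,\ KJ,\ (q-1)\Lambda-K\tau,\ (N-1)(\Lambda+K\tau)\big\}-K\xi\le B+\varepsilon^*\Lambda.$$
For $\Lambda>0$, the last step is (4) with $z=K/\Lambda$. For $\Lambda=0$, it holds because the third term is nonpositive.

If $\varepsilon\ge\varepsilon^*$, the chain thus has weight at most $\Lambda+B/\mu$. Lemma 1 and (6) give
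$$E_n\le G_n+D^-+B/\mu\le s_n+J+D^-+B/\mu.$$

*Item 2/.* Here $\varepsilon^*>0$, so $N\ge2$ and (4) has a maximizer $z>0$. Let $t=1/z$, and let $x$ be $t$ times the minimum in (4). Then
$$0<x\le J,\qquad x\le\nu t,\qquad x+t+\tau\le qt,\qquad x\le(N-1)(t+\tau),\qquad x-\xi>\varepsilon t.\tag{10}$$

**Paths.** Put $o_i=\min\{(i-1)(t+\tau),x\}$, so that $o_1=0$ and $o_N=x$. Path $P_i$ has constant delay $d+o_i\in[d,D]$.

**Sources.** The flows own the slots $h=0,1,\dots$ in cyclic order. The owner of slot $h$ emits:

- a batch with start $ht$ and size $t+\tau$, which no path loses;
- for each $i\ge2$ with $o_i>o_{i-1}$, a batch with start $ht-o_i$ and size $o_i-o_{i-1}$, which exactly $P_1,\dots,P_{i-1}$ lose.

The reservations of slot $h$ tile $[ht-x,(h+1)t+\tau)$, whose length is at most $qt$. Lemma 2 gives (1). Simultaneous emissions and simultaneous arrivals are both ordered by slot. This respects the order on each path, because the delays are constant.

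**Losses.** The rescued units of slot $h$ have total size $x$ and are emitted in $[ht-x,(h+1)t]$. An interval of length $L$ meets at most $(L+x+2t)/t$ of these windows. The envelope $(\kappa,\nu)$ therefore holds with $\kappa=x(x+2t)/t$. Each flow has loss ratio $x/(qt)\le\nu/q$.

**Delay.** Each batch has size at most $t+\tau$, so it is emitted within $t$ of its start. All units of slot $h$ thus reach the IR within $[ht+d,(h+1)t+d]$. The slots form successive blocks, each of weight $(x+t-\xi)/\mu$. By Lemma 1, the last unit of the first $M$ slots has residence time at least
$$M(x+t-\xi)/\mu-Mt=M(x-\xi-\varepsilon t)/\mu.$$
By (10), this tends to infinity.

*Item 3/.* Let $\xi=0$ and $e\ge0$. The third term in (4) decreases with $z$, and the others do not decrease. Hence $e\le\varepsilon^*$ if and only if $z=(q-1-e)/\tau$ is nonnegative and the other three terms are at least $e$ at this $z$. These three conditions read
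$$e\le\nu,\qquad e\tau\le(q-1-e)J,\qquad e\le(N-1)(q-e).$$
The second one implies $z\ge0$. Solving each for $e$ gives (5).

*Remark 1.* A margin $\varepsilon\ge\nu$ suffices by Corollary 1. If $\varepsilon<\nu$, take $x=J$ and $t=J/\nu\ge J+\tau$. Then (10) holds, and the construction of Item 2/ uses the constant delays $d_1$ and $D_2$. ∎

### B.5 Proof of Theorem 4

*Item 1/.* Let $I_l$ indicate that unit $l$ is lost by some path. Put $\hat c_l=\min(y_l,J)$ and $\rho=\varepsilon/q>p$. List the units emitted no later than $s_n+J$ by decreasing number. This list is finite and deterministic.

Suppose that $n$ is received, and let $m\preceq n$. The units emitted in $[G_m-J,s_n+J]$ form an initial segment $A$ of the list. By (6) and (7), $A$ contains every unit between $m$ and $n$. The interval has length at most $G_n-G_m+2J$. Hence
$$C[m,n]\le\sum_{l\in A}\hat c_lI_l,\qquad \sum_{l\in A}\hat c_l\le q(\bar\tau+G_n-G_m+2J).$$
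It follows that
$$\mu W_n\le\varepsilon(\bar\tau+2J)+\max_A\sum_{l\in A}\hat c_l(I_l-\rho),\tag{11}$$
where the maximum is over all initial segments of the list.

Let $\theta=\ln(\rho/p)$. Since $\theta\rho\ge\rho-p$,
$$\mathbb E\,e^{\theta(I_l-\rho)}\le(1+\rho-p)\,e^{-\theta\rho}\le1.$$
Because $\hat c_l/c\le1$, Jensen's inequality gives $\mathbb E\,e^{\theta(\hat c_l/c)(I_l-\rho)}\le1$. The products of these independent variables along the list form a nonnegative supermartingale that starts at 1.

By the maximal inequality, the maximum in (11) exceeds $\omega c$ with probability at most $e^{-\theta\omega}=(qp/\varepsilon)^\omega$. Item 1/ of Theorem 1 concludes the proof.

*Item 2/.* Call *round $i$* the units emitted at $i\tau$, and let $H=\lfloor J/\tau\rfloor\ge2$. A unit of round $i$ that $P_1$ loses enters the IR after the intact units of round $i+H$, and before those of round $i+H+1$.

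**Good rounds.** A round $i\ge3$ is *good* if:

- exactly one of its units is lost, and this unit belongs to a flow $f\ne1$;
- no unit is lost in the other rounds of $[i-2,i+2]\cup[i+H-1,i+H+2]$.

At most nine rounds are involved, so this event has probability at least $\varphi$. Its indicators form a stationary sequence with finite-range dependence. Let $\Gamma_M$ count the good rounds $i\le M-H-3$. By the strong law of large numbers, $\liminf\Gamma_M/M\ge\varphi$ almost surely.

**Windows.** For a good round $i$, let $u$ be the largest odd integer at most $i+H$. Let $v$ be the smallest even integer at least $i+H+1$. Then $[u,v]\subseteq[i+H-1,i+H+2]$ and $u>i$, so rounds $u,\dots,v$ are intact.

The *window* of $i$ runs from the unit of flow 1 in round $u$ to the unit of flow 1 in round $v$. Flow 1 is first in round $u$ and last in round $v$, so the window contains these rounds entirely.

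A rescued unit in the window must come from one of the rounds $i-1,i,i+1$. The window therefore contains exactly one rescued unit, namely that of round $i$. It thus holds $v-u+1$ units of flow 1 and $v-u+2$ units of flow $f$. Good rounds are at least three apart, so their windows do not overlap.

**A heavy chain.** Let $n_M$ be the $M$-th unit of flow 1 for $\prec$. It arrives in $[M\tau+d,M\tau+D]$, hence after the $\Gamma_M$ windows counted above.

A block of $j$ units has weight $(j-1)\tau/\mu$. Form a chain from $n_1$ to $n_M$ that follows flow 1 between the windows, including their endpoints, and follows the corresponding flow $f$ inside each window. Each window replaces $v-u$ steps of flow 1 by $v-u+1$ steps of $f$. The chain therefore has weight $(M-1+\Gamma_M)\tau/\mu$.

If $T=\infty$, Lemma 1 gives
$$E_{n_M}-a_{n_M}\ge(\Gamma_M-\varepsilon M)\tau/\mu-O(1),$$
which tends to infinity almost surely.

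If $T<\infty$, let $Q_M$ count the discarded units up to $n_M$. Remove them from the chain, together with any block that becomes empty. This leaves a chain of the accepted sequence, with weight at least $(M-1+\Gamma_M-Q_M)\tau/\mu$.

Accepted units stay at most $T$, so Lemma 1 bounds this weight by $M\tau+J+T$. Hence $Q_M\ge\Gamma_M-\varepsilon M-O(1)$. These discarded units belong to the first $M+H$ rounds, which contain $q(M+H)$ units. The claim follows. ∎

### B.6 Proof of Theorem 5

*Item 1/.* Consider a queue that is drained at rate $\varepsilon$ and receives work $c_l$ at time $G_l$, for each of the $k$ rescued units. It is nonempty on at most $k$ intervals, whose total length is at most $kc/\varepsilon$.

If an intact unit $n$ is discarded, then $W_n>T-V\ge0$ by Theorem 1. The queue is therefore nonempty at time $G_n=s_n$. By (1), flow $f$ emits a total size of at most $k\tau_f+kc/\varepsilon$ during those intervals. Sum over the flows.

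**Common construction for Items 2/ and 3/.** Let $0<\eta\le V$ with $\eta<\tau$. Use the relay trajectory of Appendix B.3 with $\delta=d_1+\eta$. Take for $t$ the even multiple of $\tau$ in $[J+\tau,J+3\tau)$, and cut the batches of size $t+\tau$ into units of size $\tau$.

From time $t+\tau$ on, each of the flows $3,\dots,q$ emits a unit of size $\tau$ at every multiple of $\tau$. No path loses these units.

- At odd multiples, they are called *leading*. They are numbered after the carrier unit of that instant, and have delay $\delta$ on $P_1$.
- At even multiples, they are called *trailing*. They are numbered before the carrier units of that instant, and have delay $d_1$ on $P_1$.

Since $\eta<\tau$, path $P_1$ remains FIFO. Define
$$X(s)=\sum_{h:\,ht\le s}x_h,\qquad Y(s)=X(s)-\varepsilon s,$$
and write $Y(s^-)$ for the left limit, with $Y(0^-)=0$.

We apply Theorem 1 with the parameter $\Delta$ of the relay trajectory and with $\mathcal R=\{e_h:x_h>0\}$. Unit $e_h$ arrives at $ht+\delta$. It follows a unit emitted at $ht$ and precedes all units emitted after $ht$. Hence $G_{e_h}=ht$. Every non-trailing unit therefore has $a_n\ge G_n+\delta$, and (3) gives
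$$E_n-a_n\le\Delta-\delta+W_n\qquad(n\text{ not trailing}).\tag{12}$$

Suppose that all non-trailing units are accepted. Let $n$ be a trailing unit emitted at $s$, and let $h$ satisfy $ht<s-\tau<(h+1)t$. Consider the chain made of:

1. the slots before $h$;
2. the part of slot $h$ up to the carrier unit emitted at $s-\tau$, which includes $e_h$ if it exists;
3. the block formed by $n$ and the preceding leading unit of its flow.

Its weight is $(s+X(s-\tau))/\mu$. We have $a_n=s+\delta-\eta$ and $X(s-\tau)=X(s^-)$. Lemma 1 then gives
$$E_n-a_n\ge\Delta-\delta+\eta+Y(s^-)/\mu\qquad(n\text{ trailing}).\tag{13}$$

*Item 2/.* With at most $k_0$ rescued units, Theorem 1 bounds the residence time by $V+k_0\min(\tau,J)\le T$. Nothing is discarded.

Now let $k=k_0+1$ and $\Delta=D_1$. Take $x_1=\dots=x_k=(T-V+\eta)/k$, and $x_h=0$ otherwise. Since $(T-V)/k<\min(\tau,J)$, the requirement $x_h\le\min(\tau,J-\eta)$ holds for small $\eta$.

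We have $\Delta-\delta=V-\eta$ and $W_n\le T-V+\eta$. By (12), all non-trailing units are accepted. By (13), every trailing unit emitted after $kt$ has $E_n-a_n\ge T+\eta$ and is discarded.

*Item 3/.* Take $\eta=2x$ and $\Delta=\delta$. The requirement $x\le\min(\tau,J-\eta)$ holds because $3x\le\tau$ and $3x\le V\le J$. Note also that $\varepsilon t<x$ and $\mu T\ge3x$. Define successively
$$x_h=\begin{cases}x&\text{if }Y((ht)^-)+x\le\mu T,\\0&\text{otherwise.}\end{cases}$$

Then $Y\le\mu T$ at all times. If $Y((ht)^-)\ge0$, both cases give $Y(ht)\ge x$, and $Y$ decreases by only $\varepsilon t<x$ during the slot. By induction, $Y$ and its left limits are nonnegative. Hence, for $m\preceq n$,
$$C[m,n]-\varepsilon(G_n-G_m)\le Y(G_n)-Y(G_m^-)\le\mu T.$$
By (12), all non-trailing units are accepted.

For each $h\ge1$, either $x_h=x$ and $Y(ht)=Y((h-1)t)+x-\varepsilon t$, or $x_h=0$ and $Y(ht)>\mu T-x$. Since $x-\varepsilon t>0$, the inequality $Y(ht)>\mu T-x$ eventually holds, and it then persists. For large $s$, we thus have $Y(s^-)>\mu T-2x$. By (13), all trailing units from then on have
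$$E_n-a_n>2x+T-2x/\mu\ge T,$$
and are discarded.

Among the units with $G_n\le s$, the discarded intact ones therefore have total size at least $(q-2)s/2-O(1)$. The number of rescued ones is $X(s)/x\le(\varepsilon s+\mu T)/x$. The ratio has lower limit at least $(q-2)x/(2\varepsilon)$. ∎

## References

[1] L. Thomas, A. Mifdaoui and J.-Y. Le Boudec, "Worst-case delay bounds in time-sensitive networks with packet replication and elimination," *IEEE/ACM Trans. Netw.*, 2022. arXiv:2110.05808.

[2] J.-Y. Le Boudec, "A theory of traffic regulators for deterministic networks with application to interleaved regulators," *IEEE/ACM Trans. Netw.*, 2018. arXiv:1801.08477.

[3] J. Specht and S. Samii, "Urgency-based scheduler for time-sensitive switched Ethernet networks," in *Proc. ECRTS*, 2016.

[4] M. Boyer, "Equivalence between the urgency based shaper and asynchronous traffic shaping in time sensitive networking," *Leibniz Trans. Embedded Syst.*, vol. 9, no. 1, 2024.

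[5] L. Thomas and J.-Y. Le Boudec, "On time synchronization issues in time-sensitive networks with regulators and nonideal clocks," *Proc. ACM Meas. Anal. Comput. Syst.*, 2020. arXiv:2002.04269.

[6] L. Thomas and J.-Y. Le Boudec, "Network-calculus service curves of the interleaved regulator," arXiv:2305.18036, 2023.

[7] Y. Jiang, "Some properties of length rate quotient shapers," arXiv:2107.05021, 2021.

[8] T. Lübeck, P. Meyer, T. Häckel, F. Korf and T. C. Schmidt, "Asynchronous traffic shaping and redundancy: Avoiding unbounded latencies in in-car networks," in *Proc. IEEE VNC*, 2025. arXiv:2504.01946.

[9] E. Mohammadpour and J.-Y. Le Boudec, "On packet reordering in time-sensitive networks," *IEEE/ACM Trans. Netw.*, 2022.

[10] J. F. C. Kingman, "A martingale inequality in the theory of queues," *Proc. Cambridge Philos. Soc.*, vol. 60, 1964.

[11] IEEE Std 802.1Qcr-2020, *Bridges and Bridged Networks, Amendment: Asynchronous Traffic Shaping*.
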